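\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\err}[1]{\|#1\|_\infty}

\begin{document}
\title{Rounding Packing Programs in One Pass, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short deterministic proof of the rounding theorem of Madan and
Sen. Let $x'\in[0,1]^n$ satisfy $m$ packing constraints $Ax\le\one$, where
$A$ is a 0-1 matrix with $k$ ones per row, and let the weights of a linear
objective lie in $[1/p,1]$. For random $A$, Madan and Sen use a Brownian
walk and the Lov\'asz Local Lemma to find a 0-1 vector that keeps a constant
fraction of the objective and violates each constraint only slightly.

Our proof visits each variable once and sets it to 0 or 1, whichever gives
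the larger value to one explicit polynomial. The analysis uses no
probability and no outside result. It applies to every matrix with at most
$k$ ones per row, and the error is the least $t$ with $(t+1)!\ge 2mkp/n$.
This is $O\bigl(\frac{\log(mkp/n)}{\log\log(mkp/n)}\bigr)$, which also
removes the factor $\log m$ inside the original bound. The same lemma gives
the trade-off between integer capacity and approximation factor.
\end{abstract}

\section{Introduction}

Given sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ and weights
$c\in[0,1]^n$, consider the packing integer program
\[
 \text{maximize } c\cdot x \quad\text{subject to}\quad
 \sum_{j\in S_i}x_j\le 1\ \ (1\le i\le m),\qquad x\in\{0,1\}^n .
\]
We write the constraints as $Ax\le\one$, where $A$ is the $m\times n$
incidence matrix and $\one$ is the all-ones vector. In the rounding problem
we are given $x'\in[0,1]^n$ with $Ax'\le\one$, of value $\OPT=c\cdot x'$. We
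seek $\hat x\in\{0,1\}^n$ of value $\Omega(\OPT)$ whose \emph{error}
$\err{A\hat x}$ is small. Logarithms are to base 2, inputs are rational, and
bounds involving $\log m$ are for $m\ge16$.

The independent rounding of Raghavan and Thompson \cite{RT87} has error
$O(\log m/\log\log m)$. Later work obtained better bounds for matrices with
few ones in each column \cite{Sri06,BKNS12,HS19}. Madan and Sen considered
random matrices, and their main theorem is the following.

\begin{theorem}[{\cite[Theorem 1.2]{MS15}}]\label{thm:MS}
Let the rows of $A$ be independent, each with $k$ ones in uniformly random
positions. Let $c\in[1/p,1]^n$ and $\lambda=mkp/n$. For any $x'\in[0,1]^n$
with $Ax'\le\one$, a randomized polynomial-time algorithm finds
$\hat x\in\{0,1\}^n$ such that, with probability at least $1-1/m$,
\begin{equation}\label{eq:MS}
 \err{A\hat x}=O\!\left(\frac{\log(\lambda\log m)+\log\log m}
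 {\log\log(\lambda\log m+\log m)}\right)
 \quad\text{and}\quad c\cdot\hat x=\Omega(\OPT).
\end{equation}
\end{theorem}

We prove a stronger statement by an elementary argument.
Sections~\ref{sec:algo} and~\ref{sec:analysis} contain the entire proof.

\subsection{Main results and some applications}

Let $\tau(z)$ be the least integer $t\ge0$ with $(t+1)!\ge z$. Thus
$\tau(z)=0$ for $z\le1$. Since $r!\ge(r/e)^r$, we have
$\tau(z)=O(\log z/\log\log z)$ for $z\ge4$.

\begin{theorem}\label{thm:main}
Let $A\in\{0,1\}^{m\times n}$ have at most $k$ ones in each row, where
$k\ge1$. Let $c\in[1/p,1]^n$, $\lambda=mkp/n$ and $0<\epsilon<1$. For any
$x'\in[0,1]^n$ with $Ax'\le\one$, a deterministic polynomial-time algorithm
finds $\hat x\in\{0,1\}^n$ with
\[
 \err{A\hat x}\le\tau(\lambda/\epsilon)\quad\text{and}\quad
 c\cdot\hat x\ge(1-\epsilon)\,\OPT .
\]
\end{theorem}

\noindent{\bf Remark}
(i) For fixed $\epsilon$, the order $\log\lambda/\log\log\lambda$ is best
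possible (see the appendix).\\
(ii) As in Theorem~\ref{thm:MS}, $x'$ need not be optimal. If it is worse
than the feasible vector $\one/k$, the algorithm starts from $\one/k$
instead, so $\hat x$ may leave the support of $x'$. The appendix shows that
Theorem~\ref{thm:MS} would be false for unrestricted $n$ if this were
forbidden. Sections~\ref{sec:fixed} and~\ref{sec:random} give a variant, for
$n\le m^{O(1)}$, that changes only the fractional coordinates of $x'$.

\begin{theorem}\label{thm:b}
Let $A,c,\lambda$ be as in Theorem~\ref{thm:main}, and let $b\ge1$ be an
integer. For any $x'\in[0,1]^n$ with $Ax'\le b\one$, a deterministic
polynomial-time algorithm finds $\hat x\in\{0,1\}^n$ with
\[
 \err{A\hat x}\le b\quad\text{and}\quad
 c\cdot\hat x\ge\frac{c\cdot x'}{2e\max(1,\lambda)^{1/b}} .
\]
\end{theorem}

When $m\le(n\log m)/k$, the approximation factor is $O((p\log m)^{1/b})$.
This recovers \cite[Theorem 1.3]{MS15} for integer $b$, again for every
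matrix.

\subsection{An overview and related work}

We subtract from the objective a unit penalty for every set of $t+1$ ones in
a row. At a fractional feasible point the total penalty is at most
$m/(t+1)!$. The penalized objective is affine in each variable, so the
variables can be made integral one at a time without loss. No weight exceeds
the penalty, so a row that has received $t$ ones never receives another.

The proof in \cite{MS15} first sparsifies the rows by a Gaussian walk,
analyzed through optional stopping and martingale tail bounds. It then
estimates the dependencies in the random matrix, and applies the asymmetric
Local Lemma with the Moser--Tardos algorithm \cite{MT10}.

The shortest earlier route we know is randomized rounding with alteration,
developed by Srinivasan \cite{Sri01} and by Bansal, Korula, Nagarajan and
Srinivasan \cite{BKNS12}. Footnote~2 of \cite{MS15} records such a sketch,
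due to an anonymous reviewer, for unit weights, with error $\log(mk/n)$ and
value $\Omega(n/k)$. To reach Theorem~\ref{thm:MS} by that route, one bounds
the column degrees or discards the heavy columns. One then samples the
variables, deletes those in overloaded rows, bounds the conditional
probability that a sampled variable is deleted, and converts the expected
value into a high-probability guarantee. In our proof the loss is counted row
by row, so column degrees never enter. The choice that protects the objective
also enforces the constraints, so there is no deletion stage and no success
probability to amplify.

The ingredients are classical. Our polynomial is the expectation of ``weight
minus number of forbidden sets'' from the deletion method \cite{Spe72}, and
fixing its variables in turn is the method of conditional expectations
\cite{ES73,Rag88}. For independent sets in graphs ($k=2$, $t=1$), this
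polynomial and its coordinatewise rounding appear in Abello, Butenko,
Pardalos and Resende \cite{ABPR01}. The use of elementary symmetric
polynomials in place of Chernoff bounds, including inequality \eqref{eq:sym}
below, follows Schmidt, Siegel and Srinivasan \cite{SSS95}. Packing
guarantees governed by $m/\OPT$, of the form behind Theorem~\ref{thm:b}, were
obtained by Srinivasan \cite{Sri99} from the FKG inequality. The comparison
with $\one/k$ is taken from \cite{MS15}. Our contribution is the observation
that one pass over this polynomial proves all of Theorem~\ref{thm:MS}.

\section{A rounding procedure using one polynomial}\label{sec:algo}

For a set $S$ of indices and an integer $r\ge0$, let
\[
 e_r(x;S)=\sum_{T\subseteq S,\ |T|=r}\ \prod_{j\in T}x_j .
\]
Each of these products occurs $r!$ times in the expansion of
$(\sum_{j\in S}x_j)^r$. Hence, for $x\ge0$,
\begin{equation}\label{eq:sym}
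 e_r(x;S)\le\frac1{r!}\Bigl(\sum_{j\in S}x_j\Bigr)^r .
\end{equation}
Given a target error $t$, the algorithm in Figure~\ref{fig:algo} uses the
polynomial
\[
 F(x)=c\cdot x-\sum_{i=1}^m e_{t+1}(x;S_i).
\]
It evaluates $F$ at $2n$ points. Each evaluation takes polynomial time,
because $e_r(x;S)$ is the coefficient of $z^r$ in $\prod_{j\in S}(1+x_jz)$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.88\textwidth}{
\begin{center}Algorithm {\bf One-Pass Rounding}\end{center}
Input: $y\in[0,1]^n$ and an integer $t\ge0$.\\
Output: $\hat x\in\{0,1\}^n$.\\[6pt]
Set $x=y$.\\
{\bf For} $j=1,\dots,n$: replace $x_j$ by 0 or 1, whichever makes $F(x)$
larger. In case of a tie choose 0.\\
Return $\hat x=x$.
}}
\caption{The rounding algorithm}\label{fig:algo}
\end{figure}

\section{Analysis of the pass}\label{sec:analysis}

\begin{lemma}\label{lem:pass}
Let $c,y\in[0,1]^n$ and $Ay\le\mu\one$. The output of One-Pass Rounding
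satisfies
\[
 \err{A\hat x}\le t\quad\text{and}\quad
 c\cdot\hat x\ge c\cdot y-\frac{m\mu^{t+1}}{(t+1)!}.
\]
\end{lemma}

\begin{proof}
Suppose that, when $x_j$ is visited, some row $S_i\ni j$ contains $t$ earlier
variables that were set to 1. Changing $x_j$ from 0 to 1 raises $c\cdot x$ by
$c_j\le1$. It raises $e_{t+1}(x;S_i)$ by at least 1, and lowers no other
penalty. So the algorithm chooses $x_j=0$, and no row receives more than $t$
ones.

With the other variables fixed, $F$ is affine in $x_j$, so its maximum over
$x_j\in[0,1]$ is attained at 0 or 1. Hence no step decreases $F$, and by
\eqref{eq:sym},
\[
 c\cdot\hat x\ \ge\ F(\hat x)\ \ge\ F(y)\ \ge\
 c\cdot y-\frac{m\mu^{t+1}}{(t+1)!}. \qedhere
\]
\end{proof}

\subsection{Error bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y$ be whichever of $x'$ and $\one/k$ has the larger value. Then
$Ay\le\one$, $c\cdot y\ge\OPT$ and $c\cdot y\ge n/(kp)=m/\lambda$. Apply
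Lemma~\ref{lem:pass} with $\mu=1$ and $t=\tau(\lambda/\epsilon)$. The loss in
value is at most $m/(t+1)!\le\epsilon m/\lambda\le\epsilon\,c\cdot y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MS}]
Take $\epsilon=1/2$ in Theorem~\ref{thm:main}. For every outcome of $A$ we
get value at least $\OPT/2$ and error at most $\tau(2\lambda)$. If
$\lambda\le1/2$, the error is 0. Otherwise $D=(\lambda+1)\log m$ satisfies
$2\lambda\le D\le\lambda\log^2m$, so
\[
 \tau(2\lambda)\le\tau(D)=O\!\left(\frac{\log D}{\log\log D}\right)
 =O\!\left(\frac{\log(\lambda\log^2m)}{\log\log D}\right).
\]
This is \eqref{eq:MS}.
\end{proof}

\section{Applications of the rounding procedure}

\subsection{Feasible solutions for capacity $b$}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
If $b\ge k$, return $\one$. Otherwise let $w$ be the better of $x'$ and
$(b/k)\one$, and put $v=c\cdot w\ge mb/\lambda$. Let
$s=e\max(1,\lambda)^{1/b}$, and apply Lemma~\ref{lem:pass} with $y=w/s$,
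$\mu=b/s$ and $t=b$. The starting value is $v/s$. Since $b^b/b!\le e^b$, the
loss is at most
\[
 \frac{mb}{s}\cdot\frac{b^b}{b!\,s^b}\cdot\frac1{b+1}
 \le\frac{\lambda v}{s}\cdot\frac1{\max(1,\lambda)}\cdot\frac12
 \le\frac v{2s}. \qedhere
\]
\end{proof}

\subsection{Keeping the integral coordinates fixed}\label{sec:fixed}

Weighting the penalties gives a one-pass form of the column-sparse alteration
argument of \cite{BKNS12}.

\begin{lemma}\label{lem:col}
Let $A$ have at most $\Delta$ ones in each column, let $c\ge0$, and let
$x'\in[0,1]^n$ satisfy $Ax'\le\one$. A deterministic polynomial-time
algorithm finds $\hat x\in\{0,1\}^n$ with error at most $t=\tau(2\Delta)+1$
and value at least $\OPT/2$, such that $\hat x_j=x'_j$ whenever
$x'_j\in\{0,1\}$.
\end{lemma}

\begin{proof}
Start the pass at $x'$, visit only the fractional coordinates, and replace
$F$ by
\[
 G(x)=c\cdot x-\sum_{i=1}^m\sum_{j\in S_i}c_jx_j\,e_t(x;S_i\setminus\{j\}).
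\]
Each row starts with at most $1\le t$ coordinates equal to 1. If a row
$S_i\ni j$ has $t$ ones when $x_j$ is visited, then the term $(i,j)$ alone
cancels the gain $c_j$, and $x_j$ is set to 0. So the error is at most $t$.
Since $G$ is affine in each variable, \eqref{eq:sym} gives
$c\cdot\hat x\ge G(\hat x)\ge G(x')\ge(1-\Delta/t!)\,\OPT\ge\OPT/2$.
\end{proof}

\subsection{Random matrices}\label{sec:random}

Footnote~1 of \cite{MS15} also allows the model in which the entries of $A$
are independent, each equal to 1 with probability $k/n$. To cover it, note
that a binomial variable $Z$ of mean $\nu$ satisfies
\begin{equation}\label{eq:bin}
 \Pr[Z\ge r]\le\nu^r/r!\le2^{-r}\qquad\text{for integers } r\ge2e\nu,
\end{equation}
by a union bound over sets of $r$ trials. Thus, with probability at least
$1-1/m$, every row has at most $2ek+2\log m\le4k\log m$ ones.
Theorem~\ref{thm:main} then gives value at least $\OPT/2$ and error at most
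$\tau(8\lambda\log m)$. This is 0 if $\lambda\le1/(8\log m)$. Otherwise
$D=(\lambda+1)\log m\le9\lambda\log^2m$, and the error is at most
$\tau(8D)=O(\log D/\log\log D)$, which is within \eqref{eq:MS} for large $m$.

In both random models, each column sum is binomial with mean
$mk/n\le\lambda$. By \eqref{eq:bin}, $\Delta\le2e\lambda+\log(mn)$ with
probability at least $1-1/m$. If $n\le m^{O(1)}$, this is $O(D)$.
Lemma~\ref{lem:col} then achieves error $O(\log D/\log\log D)$ for every
feasible $x'$ while changing only its fractional coordinates.

\appendix
\section{Appendix}

We justify the two remarks after Theorem~\ref{thm:main}. Neither is used in
the proofs above. Fix $0<\delta\le1$.

\subsection{A lower bound on the error}

We use the standard complete-hypergraph example. Let $B_q$ have $q^2$ columns
and one row for each $q$-subset of the columns, and let all weights be 1. The
vector $\one/q$ is feasible and has value $q$. Any set of at most $q$ columns
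lies in a common row, so a 0-1 vector of value at least $\delta q$ has error
at least $\delta q$. Here $m=\binom{q^2}{q}$ lies between $q^q$ and $(eq)^q$,
and $\lambda=m/q$. Therefore
\[
 q=\Theta\!\left(\frac{\log\lambda}{\log\log\lambda}\right)
  =\Theta\!\left(\frac{\log m}{\log\log m}\right).
\]

\subsection{Leaving the support can be necessary}

In Theorem~\ref{thm:MS} take $m=\binom{q^2}{q}$, $p=1$ and $n=mk$. Then
$\lambda=1$, and \eqref{eq:MS} promises error $O(\log\log m/\log\log\log m)$.
Let $k\to\infty$ with $q$ fixed. A given column of $A$ equals a given
$a\in\{0,1\}^m$ with a probability $\pi_a>0$ that does not depend on $k$. Two
given columns both equal $a$ with probability $\pi_a^2+o(1)$. By Chebyshev's
inequality, every $a$ occurs as a column with probability tending to 1.

In that event some $q^2$ columns of $A$ form $B_q$. Let $x'$ be $1/q$ on these
columns and 0 elsewhere. Any $\hat x$ of value at least $\delta\,\OPT$
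supported on these columns has error at least
$\delta q=\Omega(\log m/\log\log m)$, which exceeds \eqref{eq:MS} for large
$q$. The all-ones column also occurs, so a bound in terms of the maximum
column degree of $A$ does not by itself prove Theorem~\ref{thm:MS} for
all~$n$.

\end{document}
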